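\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bg}{{\bm g}}
\newcommand{\be}{{\bm e}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bxi}{{\bm \xi}}
\newcommand{\bnu}{{\bm \nu}}
\newcommand{\bom}{{\bm \omega}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
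\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{False Discoveries on the SR3 and LASSO Paths\\ of Every Undersampled Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On Gaussian designs with linear sparsity, no point of the LASSO path has both few false
discoveries and few missed variables. Sparse relaxed regularized regression (SR3) and related
methods try to remove this trade-off by reshaping the least squares term. We determine when
this is possible for the $\ell_1$ penalty. Consider {\it any} design with $n$ columns whose
null space has dimension proportional to $n$, and a signal with random support of linear size
and random signs. We prove that, except with exponentially small probability, every solution
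on the path has the wrong sign ($+$, $-$ or $0$) in a fixed fraction of the coordinates. The
fraction depends only on the sparsity and undersampling ratios. No randomness, normalization,
incoherence or conditioning is required of the design, and the signal amplitudes and noise
level are arbitrary. The result covers SR3, preconditioned and weighted LASSO, and relaxed
total variation, and allows tuning from the data. Conversely, if the null space has dimension
$o(n)$, then SR3 makes $o(n)$ errors on strong signals of constant amplitude. Relaxation can
therefore remove the trade-off exactly when the measurements are almost injective.
\end{abstract}

\section{Introduction}
Sparse regression is often used to decide which variables belong in a model. The standard
procedure is to solve the LASSO problem~\cite{tibshirani}
\begin{equation}\label{eq:lasso}
\min_{\bx}~\frac12\|\bA\bx-\bb\|^2+\lambda\|\bx\|_1 ,\qquad \bA\in\R^{m\times d},
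\end{equation}
and to report the nonzero coefficients with their signs. In large problems a few mistakes are
acceptable. What matters is whether the {\it proportions} of false and missed discoveries can
be made small together.

Early theory concerned recovery without any mistakes. This is governed by the irrepresentable
condition~\cite{fuchs,zhaoyu}, and for $k$ nonzeros and standard Gaussian $\bA$ it requires
about $2k\log d$ measurements~\cite{wainwright}. Su, Bogdan and Cand\`es~\cite{su} proved a
much stronger limitation. When $k$, $m$ and $d$ are proportional and $\bA$ has independent
Gaussian entries, the two error proportions are never both small, however strong the signal
(see also~\cite{wang}). They expected the phenomenon to extend to other designs, and asked
about correlated ones. Their proof uses the exact asymptotics of~\cite{bayati}. Asymptotics of
this kind are now available for correlated Gaussian designs~\cite{celentano} and for matrices
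with generic singular vectors~\cite{dudeja}, but they do not apply to an arbitrary matrix.

Arbitrary matrices matter here, because one can change the design after the data are collected.
The Puffer transformation~\cite{jia}, lava~\cite{lava} and the trim transform~\cite{cevid} all
multiply $\bA$ and $\bb$ by a matrix before solving~\eqref{eq:lasso}. Variable splitting is also
known to weaken the irrepresentable condition~\cite{split}. The SR3 framework of Zheng, Askham,
Brunton, Kutz and Aravkin~\cite{sr3} obtains a better conditioned design by relaxation. They
repeated an experiment from~\cite{su} and found that SR3 selected all $200$ true variables before
its first false one. This raises the question of whether the trade-off is a defect of the
least squares geometry that a good enough reformulation can repair. Known lower bounds for a
LASSO with a change of basis in the penalty~\cite{kelner} construct particular hard designs, so
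they do not rule out favorable ones.

\noindent{\bf Contributions.}
We show that the answer depends only on the dimension of the null space. If it is proportional
to the number of variables, then a linear number of errors is unavoidable on {\it every} design,
simultaneously for all amplitudes and all $\lambda$ (Theorem~\ref{thm:main}). To our knowledge,
this is the first lower bound on the error proportions of the LASSO that assumes nothing about
the design beyond its rank. If the null space has sublinear dimension, then SR3 does remove the
trade-off (Theorem~\ref{thm:converse}). Section~\ref{sec:method} states these theorems, and
Section~\ref{sec:results} applies them to variable selection, parameter tuning and total
variation (TV). The theorems are proved in the Appendix.

\section{SR3 Method}\label{sec:method}
With the $\ell_1$ regularizer, SR3 solves
\begin{equation}\label{eq:sr3}
\min_{\bx,\bw}~\frac12\|\bA\bx-\bb\|^2+\lambda\|\bw\|_1+\frac\kappa2\|\bC\bx-\bw\|^2 ,
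\end{equation}
where $\bC\in\R^{n\times d}$ and $\kappa>0$. Variables are selected according to the signs of
$\bw$. The choice $\bC=\bI$ relaxes~\eqref{eq:lasso}. Throughout, $\|\cdot\|$ is the Euclidean
or operator norm and $\dist$ is Euclidean distance.

\subsection{SR3 and Its Value Function}
Assume that $\bH_\kappa=\bA^\top\bA+\kappa\bC^\top\bC$ is invertible. As shown in~\cite{sr3},
eliminating $\bx$ turns~\eqref{eq:sr3} into
\begin{equation}\label{eq:general}
\min_{\bw\in\R^n}~\frac12\|\bF\bw-\bg\|^2+\lambda\|\bw\|_1 ,
\end{equation}
with $\bF=\bF_\kappa$ and $\bg=\bG_\kappa\bb$, where
\[
\bF_\kappa=\begin{bmatrix}\kappa\bA\bH_\kappa^{-1}\bC^\top\\
\sqrt\kappa\,(\bI-\kappa\bC\bH_\kappa^{-1}\bC^\top)\end{bmatrix},\qquad
\bG_\kappa=\begin{bmatrix}\bI-\bA\bH_\kappa^{-1}\bA^\top\\
\sqrt\kappa\,\bC\bH_\kappa^{-1}\bA^\top\end{bmatrix}.
\]
Relaxation changes the nonzero singular values, but it preserves the dimension of the null space.

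\begin{lemma}\label{lem:rank}
We have $\dim\ker\bF_\kappa=\dim\ker\bA$. If $\bb=\bA\bx_t+\bnu$, then
$\bG_\kappa\bb=\bF_\kappa\bC\bx_t+\bG_\kappa\bnu$.
\end{lemma}
\begin{proof}
Since $\|\bF_\kappa\bw\|^2=\min_\bx\|\bA\bx\|^2+\kappa\|\bC\bx-\bw\|^2$, the null space of
$\bF_\kappa$ is $\bC(\ker\bA)$. Invertibility of $\bH_\kappa$ makes $\bC$ injective on $\ker\bA$.
Substituting $\bA^\top\bA=\bH_\kappa-\kappa\bC^\top\bC$ gives $\bG_\kappa\bA=\bF_\kappa\bC$.
\end{proof}

\subsection{Errors Along the Path}
We study~\eqref{eq:general} for an arbitrary matrix $\bF$ with $n$ columns. Fix
$\varepsilon\in(0,1)$. The true sign pattern $\bom\in\{-1,0,1\}^n$ has independent entries with
\[
\Prob(\omega_j=1)=\Prob(\omega_j=-1)=\varepsilon/2 .
\]
The number of errors made by an estimate $\bw$ is
\[
\err(\bw)=\#\{j:\sign(w_j)\ne\omega_j\}.
\]
This counts false positives, false negatives and reversed signs. To include inexact solvers, we
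call $\bw$ a {\it $c$-solution} of~\eqref{eq:general} if
\[
\dist\big(\lambda^{-1}\bF^\top(\bg-\bF\bw),\ \partial\|\bw\|_1\big)\le c\sqrt n .
\]
Every minimizer is a $0$-solution.

\begin{theorem}[Undersampled Designs]\label{thm:main}
For all $\varepsilon,\rho\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let
$\bF$ be any real matrix with $n\ge n_0$ columns and $\dim\ker\bF\ge\rho n$, and let $\bxi$ be any
noise vector. With probability at least $1-e^{-cn}$ over $\bom$,
\[
\err(\bw)\ge cn
\]
for every signal $\bw_t$ with $\sign(\bw_t)=\bom$, every $\lambda>0$, and every $c$-solution
$\bw$ of~\eqref{eq:general} with $\bg=\bF\bw_t+\bxi$.
\end{theorem}

The noise may be zero or, by conditioning, random and independent of $\bom$. The amplitudes and
$\lambda$ may be chosen with full knowledge of both. The obstacle is not a lack of information:
for Gaussian $\bF$ and small $\varepsilon$, basis pursuit recovers $\bw_t$ exactly from noiseless
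data~\cite{candestao}. Nevertheless, every point of the path with $\lambda>0$ has $cn$ errors.

The condition on the null space cannot be weakened for any sequence of matrices.

\begin{theorem}[Almost Injective Designs]\label{thm:converse}
Let $\bC=\bI$ and $n\to\infty$. Let $\bA$ be any sequence of matrices with $\dim\ker\bA=o(n)$, and
let $\sigma$ be the smallest nonzero singular value of $\bA$. Suppose that $\bb=\bA\bom+\bnu$ and
\[
\kappa=o(\sigma^2),\qquad \|\bnu\|^2=o(\kappa n),\qquad \lambda=\kappa/2 .
\]
Then $\err(\bw)/n\to0$ in probability, uniformly over the minimizers $(\bx,\bw)$
of~\eqref{eq:sr3}.
\end{theorem}

\subsection{A Maximum Principle}
We describe the idea behind Theorem~\ref{thm:main}. Regard vectors in $\R^n$ as functions on
$[n]=\{1,\dots,n\}$. With $\be_l$ the standard basis vectors, define
\begin{equation}\label{eq:FT}
\cF_T=\spn\{\bF^\top\bF\be_l:l\in T\},\qquad T\subseteq[n].
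\end{equation}
If a solution has few errors, its subgradient lies in a slight enlargement of $\cF_S$, where $S$
is the true support. This subgradient is bounded by one and matches most of the random signs on
$S$. We deduce that $\cF_S$ obeys an approximate maximum principle: for all but $o(n)$ indices $j$,
\begin{equation}\label{eq:max}
|f(j)|\le\max_{l\in S}|f(l)|+o(1)\|f\|\qquad\text{for all } f\in\cF_S .
\end{equation}
This is a weak form of Tropp's exact recovery condition~\cite{tropp}. Its error term absorbs the
effects of noise, wrong selections and poor conditioning.

We then construct, for most $j\notin S$, a function that peaks at $j$ and is generated by most of
$S$ together with a bounded number of further columns. The null space forces linear relations
among these peaks. Using such a relation, we rebuild the peak at $j$ from a sparse random set of
columns that avoids $j$, contradicting~\eqref{eq:max}. The last step is a version of Maurey's
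empirical method~\cite{pisier}. We reveal $S$ in three rounds, as in the sprinkling technique for
random graphs.

\section{Results}\label{sec:results}
In this section, $c$ is the constant of Theorem~\ref{thm:main}, $n\ge n_0$, and
$\bb=\bA\bx_t+\bnu$ with noise $\bnu$ independent of $\bom$.

\subsection{SR3 vs.\ LASSO}
\noindent{\bf Problem setup.}
Let $\bC=\bI$ and $\sign(\bx_t)=\bom$. A selected variable is a true discovery if its sign is
correct, and a false discovery otherwise. The false discovery proportion (FDP) is the fraction of
selected variables that are false discoveries. The true positive proportion (TPP) is the number
of true discoveries divided by the size of the true support. We set $0/0=0$.

\noindent{\bf Results.}
The two error proportions cannot both be small on any undersampled design.

\begin{corollary}\label{cor:fdp}
Let $\bA$ have at most $(1-\rho)n$ rows, and consider either the LASSO or SR3 with any fixed
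$\kappa$. With probability at least $1-e^{-cn}$, every solution at every $\lambda>0$ satisfies
\[
\mathrm{FDP}+(1-\mathrm{TPP})\ge c .
\]
\end{corollary}
\begin{proof}
Each error is a false discovery or a missed true discovery, so the left side is at least
$\err(\bw)/n$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:rank}.
\end{proof}

The path experiment of~\cite{sr3} uses a $1010\times1000$ Gaussian matrix, which is injective.
For Gaussian matrices of that shape the LASSO still suffers from the trade-off~\cite{su}, while
Theorem~\ref{thm:converse} shows that SR3 can escape it. Corollary~\ref{cor:fdp} shows that the
escape is impossible once $m/n$ is bounded away from one from below.

Reversed signs must be counted in a statement of this generality. Take $\bF=[\bI~~\bI]$, no noise,
amplitude $2$ in the first block and amplitude $1$ in the second. For $\lambda<1$, some minimizer
has exactly the true support, and all its errors are reversed signs.

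\subsection{SR3 with Tuned Relaxation and Preconditioning}
\noindent{\bf Problem setup.}
Keep the setting of Corollary~\ref{cor:fdp}. A preconditioned, weighted LASSO minimizes
\[
\frac12\|\mathbf{M}(\bA\bw-\bb)\|^2+\lambda\sum_j\alpha_j|w_j|
\]
for a matrix $\mathbf M$ and weights $\alpha_j>0$. Consider a list of at most $e^{cn/2}$ pairs
$(\mathbf M,\bm\alpha)$, which may depend on $\bA$ in any way.

\noindent{\bf Results.}
Even an oracle that knows the signal cannot tune the errors away.

\begin{corollary}\label{cor:tune}
Each of the following holds with probability at least $1-e^{-cn/2}$.
\begin{enumerate}
\item Every solution, for every pair in the list and every $\lambda>0$, has at least $cn$ errors.
\item For a given $\kappa_0>0$, every SR3 solution with $\lambda>0$ and
$\kappa_0\le\kappa\le\kappa_0(1+c)^{\lfloor e^{cn/2}\rfloor}$ has at least $cn$ errors.
\end{enumerate}
\end{corollary}
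\begin{proof}
After rescaling the columns, each pair gives an instance of~\eqref{eq:general} with rank at most
$(1-\rho)n$. A union bound proves the first claim. For the second, take a union bound over
$\kappa_i=\kappa_0(1+c)^i$, $0\le i<\lfloor e^{cn/2}\rfloor$. If $\bw$ is a solution at
$(\kappa,\lambda)$, then
\[
\bv=\frac\kappa\lambda\bH_\kappa^{-1}\bA^\top(\bb-\bA\bw)\in\partial\|\bw\|_1 .
\]
For $\kappa_i\le\kappa\le\kappa_{i+1}$, the corresponding vector at
$(\kappa_i,\lambda\kappa_i/\kappa)$ is $\bH_{\kappa_i}^{-1}\bH_\kappa\bv$. Since
$\|\bH_{\kappa_i}^{-1}\bH_\kappa-\bI\|\le c$ and $\|\bv\|\le\sqrt n$, the vector $\bw$ is a
$c$-solution at those parameters.
\end{proof}

\subsection{SR3 for Total Variation Regularization}
\noindent{\bf Problem setup.}
Let $\bC\in\R^{(d-1)\times d}$ be the forward difference matrix, so that $n=d-1$ and $\bw$
estimates the jumps of a piecewise constant signal. Let $\sign(\bC\bx_t)=\bom$. Let $\bA$ have at
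most $(1-\rho)d$ rows and satisfy $\bA\mathbf 1\ne\mathbf 0$, so that $\bH_\kappa$ is invertible.

\noindent{\bf Results.}
Lemma~\ref{lem:rank} and Theorem~\ref{thm:main} apply for each $\kappa$. With probability at least
$1-e^{-cn}$, every point of the path has at least $cn$ jumps that are spurious, missing, or in the
wrong direction. This holds however large the true jumps are.

\section{Discussion and Outlook}
The errors on the LASSO path have two sources. One is the shape of the least squares level sets
across the measured directions, and relaxation can correct it. The other is the null space, which
no choice of quadratic loss removes. When the null space and the support both have linear size,
vanishing error proportions require a different step, such as thresholding the solution or using
the nonconvex regularizers that SR3 also supports. Our lower bound does not apply to those methods.

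Theorem~\ref{thm:main} is qualitative: its proof gives no useful numerical value for $c$. Nor does
it force false discoveries at low power. No theorem for all designs can do so, since
$\bF=[\bI_m~~\mathbf 0]$ attains $\mathrm{FDP}=0$ with $\mathrm{TPP}\approx m/n$ on noiseless data.
It remains open to find the best trade-off curve over all designs.

\appendix
We first collect three probabilistic tools, and then prove Theorems~\ref{thm:main}
and~\ref{thm:converse}. Below, $\bs$ is a uniformly random sign vector. A {\it random set of rate
$p$} contains each element of $[n]$ independently with probability $p$.

\section*{Mathematical Preliminaries}

\subsection*{Concentration for Convex Functions}
Let $\varphi\ge0$ be convex and $L$-Lipschitz. Talagrand's inequality~\cite{talagrand} states that
$\varphi(\bs)$ differs from its median by $t$ or more with probability at most
$4e^{-t^2/(16L^2)}$. Hence there is an absolute constant $C$ such that
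\begin{equation}\label{eq:tal}
\Prob(\varphi(\bs)\le a)\ge e^{-u}\quad\Longrightarrow\quad
\big(\E\varphi(\bs)^2\big)^{1/2}\le a+CL\sqrt{1+u}.
\end{equation}

\subsection*{Sums of Random Signs}
The next lemma is a simple case of the lower tail bounds of Montgomery-Smith~\cite{montgomery}.

\begin{lemma}\label{lem:signs}
Let $0<\eta\le1$. If $\by$ has distance more than $\eta$ from the unit $\ell_1$ ball, then
\[
\E\,(|\ip{\by,\bs}|-1)_+^2\ge\frac{\eta^2}{9}\,e^{-4/\eta^2}.
\]
\end{lemma}
\begin{proof}
By separation, some unit vector $\bu$ satisfies $\ip{\by,\bu}\ge\|\bu\|_\infty+\eta$. Put
$\bm\theta=\bu/(\|\bu\|_\infty+\eta/2)$. Then $\|\bm\theta\|_\infty\le1$, $\|\bm\theta\|\le2/\eta$
and $\ip{\by,\bm\theta}\ge1+\eta/3$. The variable $Z=\prod_l(1+\theta_ls_l)$ is nonnegative, with
$\E Z=1$, $\E[Z\bs]=\bm\theta$ and $\E Z^2\le e^{4/\eta^2}$. Thus
$\E[Z(|\ip{\by,\bs}|-1)_+]\ge\eta/3$, and the Cauchy--Schwarz inequality gives the claim.
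\end{proof}

\subsection*{Sums of Small Vectors}
\begin{lemma}\label{lem:ball}
For every $V>0$ there are $\tau_0,c_0>0$, independent of $n$, with the following property. Let $Y$
be a finite sum of independent centered vectors in $\R^n$, each of norm at most $\tau_0$, with
$\E\|Y\|^2\le V$. Then $\Prob(\|Y\|_\infty\le0.02)\ge c_0$.
\end{lemma}
\begin{proof}
Otherwise there are such sums $Y^{(k)}$, with terms of norm at most $1/k$, for which the
probability tends to zero. Order the coordinates of each by decreasing variance, pad with zeros,
and regard it as an element of $\ell_4$. The $i$-th variance $v_i$ is at most $V/i$, and
$\E(Y^{(k)}_i)^4\le3v_i^2+v_i/k^2$. Hence
\[
\sum_{i>r}\E(Y_i^{(k)})^4\le\frac{3V^2}{r}+\frac{V}{k^2}.
\]
Each $Y^{(k)}$ has finitely many nonzero coordinates, so the left side tends to zero as
$r\to\infty$, uniformly in $k$. The laws are therefore tight in $\ell_4$.

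Pass to a subsequence along which the laws and all coordinate covariances converge. By the
Lindeberg central limit theorem, the limit is a centered Gaussian measure on $\ell_4$. A centered
Gaussian measure on a separable Banach space gives positive mass to every open ball around the
origin~\cite{bogachev}. Thus $\liminf_k\Prob(\|Y^{(k)}\|_4<0.02)>0$ along this subsequence. This
is a contradiction, since $\|\cdot\|_\infty\le\|\cdot\|_4$.
\end{proof}

\section*{Theoretical Results}
The spaces $\cF_T$ in~\eqref{eq:FT} increase with $T$ and satisfy $\dim\cF_T\le|T|$. We write
$f|_T$ for the restriction of $f$ to $T$. In sums of subspaces of $\R^n$, the symbol $\R^T$ denotes
the functions supported on $T$.

\subsection*{Good Sets}
For $\bs\in\{\pm1\}^T$, let $\Phi(\bs)=\{\bu\in[-1,1]^n:\bu|_T=\bs\}$.

\begin{definition}\label{def:good}
A set $T$ is {\it $\gamma$-good} if there is a subspace $\cF\supseteq\cF_T$ of $\R^n$ such that
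\[
\dim\cF\le\dim\cF_T+\gamma n,\qquad
\Prob_{\bs}\big(\dist(\cF,\Phi(\bs))\le\gamma\sqrt n\big)\ge e^{-\gamma n}.
\]
\end{definition}

\begin{lemma}[Stability]\label{lem:stable}
If $T$ is $\gamma$-good and $|T\triangle T'|\le\beta n$, then $T'$ is $(\gamma+2\beta)$-good.
\end{lemma}
\begin{proof}
Put $\cF'=\cF+\cF_{T'\setminus T}+\R^{T'\setminus T}$. This space contains $\cF_{T'}$, and
\[
\dim\cF'\le\dim\cF_{T'}+|T\setminus T'|+\gamma n+2|T'\setminus T|.
\]
Couple uniform signs $\bs$ on $T$ and $\bs'$ on $T'$ so that they agree on $T\cap T'$. Given
$\bv\in\cF$ and $\bu\in\Phi(\bs)$, overwrite both by $\bs'$ on $T'\setminus T$. This gives points
of $\cF'$ and $\Phi(\bs')$ without increasing their distance.
\end{proof}

\begin{definition}
Let $K\ge1$. An index $l\in[n]$ is {\it $K$-dominated} by $T$ if there is $\by\in\R^T$ with
$\|\by\|_1\le1$ such that
\begin{equation}\label{eq:dom}
\big|f(l)-\ip{\by,f|_T}\big|\le\frac{\|f\|}{100K}\qquad\text{for all } f\in\cF_T .
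\end{equation}
For $j\in T$, a {\it $K$-peak at $j$ in $T$} is a function $f\in\cF_T$ that vanishes at every index
not $K$-dominated by $T$ and satisfies
\[
\|f\|\le K,\qquad \big\|f|_T-\be_j\big\|_\infty\le0.01 .
\]
\end{definition}
By~\eqref{eq:dom}, every peak satisfies $\|f\|_\infty\le1.02$.

\begin{lemma}[Maximum Principle]\label{lem:structure}
For all $K\ge1$ and $\beta>0$ there are $\gamma>0$ and $n_1$ such that, for every $\bF$ with
$n\ge n_1$ columns and every $\gamma$-good set $T$:
\begin{enumerate}
\item[(a)] $\dim\cF_T\ge|T|-\beta n$;
\item[(b)] at most $\beta n$ indices are not $K$-dominated by $T$;
\item[(c)] at most $11n/K^2$ elements $j\in T$ have no $K$-peak in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $K$ and consider any sequence of instances with $n\to\infty$ and $\gamma\to0$. It suffices to
prove (a) and (b) with $o(n)$ in place of $\beta n$, and to prove (c) for large $n$. By increasing
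$\gamma$, we may assume that $\gamma n\to\infty$.

Let $\cF$ be as in Definition~\ref{def:good}, and let $\bR:\cF\to\R^T$ be the restriction map. For
all $\bs$ in a set $\mathcal V$ of probability at least $e^{-\gamma n}$, there is $\bv\in\cF$ with
\begin{equation}\label{eq:v}
\|\bR\bv-\bs\|\le\gamma\sqrt n,\qquad
\dist(\bv,[-1,1]^n)\le\gamma\sqrt n,\qquad \|\bv\|\le2\sqrt n .
\end{equation}

{\it Small singular values.}
Put $\bW_\zeta=(\bR\bR^*+\zeta^2\bI)^{-1/2}$ and $\zeta_0=\gamma^{1/4}$. We have
$\|\bW_\zeta\bR\|\le1$ and $\|\bW_\zeta\|\le1/\zeta$, so~\eqref{eq:v} gives
$\|\bW_{\zeta_0}\bs\|\le3\sqrt n$ on $\mathcal V$. By~\eqref{eq:tal}, for large $n$,
\begin{equation}\label{eq:trace}
\operatorname{tr}\bW_{\zeta_0}^2=\E\|\bW_{\zeta_0}\bs\|^2\le10n .
\end{equation}
Let $N(\zeta)$ count the eigenvalues of $\bR\bR^*$ below $\zeta^2$. Summing a geometric series for
each eigenvalue gives
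\[
\sum_{i\ge0}\frac{N(2^i\zeta_0)}{(2^i\zeta_0)^2}\le\frac83\operatorname{tr}\bW_{\zeta_0}^2\le27n .
\]
The number of terms with $2^i\zeta_0\le1$ tends to infinity. We can therefore choose
$\zeta\in[\zeta_0,1]$ with $N(\zeta)=o(\zeta^2n)$.

Let $\mathcal U\subseteq\cF$ be spanned by the right singular vectors of $\bR$ with singular value
at least $\zeta$. Let $\mathcal Z$ be its orthogonal complement in $\cF$. Then
$\dim\mathcal U=|T|-N(\zeta)$, so $\dim\cF_T\ge|T|-N(\zeta)-\gamma n$, which proves (a). Moreover,
\[
\dim\mathcal Z\le N(\zeta)+\gamma n=o(\zeta^2n).
\]
Let $\bB:\R^T\to\mathcal U$ be the pseudoinverse of $\bR|_{\mathcal U}$, and let $\bP$ be the
orthogonal projector onto $\mathcal Z$. Since $\bR\mathcal Z$ is orthogonal to $\bR\mathcal U$,
\begin{equation}\label{eq:split}
f=\bB(f|_T)+\bP f\quad\text{for all } f\in\cF,\qquad \|\bB\|\le1/\zeta .
\end{equation}

{\it Domination.}
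Write $\psi(\cdot)=\dist(\cdot,[-1,1]^n)$. By~\eqref{eq:v} and~\eqref{eq:split}, for
$\bs\in\mathcal V$ we have
\[\psi(\bB\bs+\bP\bv)\le\gamma\sqrt n\,(1+1/\zeta)=o(\sqrt n).
\]
Fix $\theta>0$. The ball of radius $2\sqrt n$ in $\mathcal Z$ has a $\theta\sqrt n$-net with at most
$(1+4/\theta)^{\dim\mathcal Z}=e^{o(\zeta^2n)}$ points. Hence some fixed $\bz$ in the net satisfies
\[
\Prob\big(\psi(\bB\bs+\bz)\le2\theta\sqrt n\big)\ge e^{-o(\zeta^2n)} .
\]
The map $\bs\mapsto\psi(\bB\bs+\bz)$ is convex and $(1/\zeta)$-Lipschitz, and $\zeta^2n\to\infty$.
Thus~\eqref{eq:tal} gives $\E\psi(\bB\bs+\bz)^2\le(2\theta+o(1))^2n$. Since $\psi^2$ is convex and
even, the same bound holds with $\bz=\mathbf 0$. As $\theta$ was arbitrary, the rows $\bB_l$ of
$\bB$ satisfy
\[
\sum_{l=1}^n\E\,(|\ip{\bB_l,\bs}|-1)_+^2=o(n).
\]
Put $\eta=1/(200K)$. By Lemma~\ref{lem:signs}, all but $o(n)$ rows are within distance $\eta$ of the
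unit $\ell_1$ ball. Also $\sum_l\|\bP\be_l\|^2=\dim\mathcal Z=o(n)$, so $\|\bP\be_l\|\le\eta$ for all
but $o(n)$ indices. By~\eqref{eq:split}, an index with both properties satisfies~\eqref{eq:dom}.
This proves (b).

{\it Peaks.}
Put $\zeta_1=1/(1000K)$ and $h_j=\bR^*\bW_{\zeta_1}^2\be_j\in\cF$ for $j\in T$. For large $n$ we
have $\zeta_1\ge\zeta_0$, so~\eqref{eq:trace} gives
\[
\sum_j\|h_j\|^2\le\operatorname{tr}\bW_{\zeta_1}^2\le10n,\qquad
\sum_j\|\bR h_j-\be_j\|^2=\zeta_1^4\operatorname{tr}\bW_{\zeta_1}^4\le\frac{10^{-5}n}{K^2}.
\]
Consider the functions in $\cF_T$ that vanish at all indices that are not $K$-dominated. They form
a subspace of codimension $o(n)$ in $\cF$. Let $f_j$ be the orthogonal projection of $h_j$ onto it.
Since $\|\bR^*\bW_{\zeta_1}^2\|\le1/\zeta_1$, we have $\sum_j\|f_j-h_j\|^2=o(n)$.

Consequently, at most $10n/K^2$ indices have $\|f_j\|>K$, and for large $n$ at most $n/K^2$ have
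$\|\bR f_j-\be_j\|>0.01$. Each remaining $f_j$ is a $K$-peak.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
Suppose that the theorem fails for some $\varepsilon$ and $\rho$. Then there is a sequence of
instances $(\bF,\bxi)$, with $n\to\infty$, and numbers $c_n\to0$ for which the following event has
probability at least $e^{-c_nn}$: for some $\bw_t$ and $\lambda$, some $c_n$-solution has at most
$c_nn$ errors. We work along this sequence and take $n$ large. Let $S$ be the support of $\bom$, a
random set of rate $\varepsilon$.

\medskip\noindent{\it Step 1: The support is good.}
We claim that
\begin{equation}\label{eq:good}
\Prob(S\text{ is }\gamma\text{-good})\to1\qquad\text{for every fixed }\gamma>0 .
\end{equation}
Let $\bw$ be a solution as above, and let $M$ be the set of its errors. Both $\bw$ and $\bw_t$ are
supported in $S\cup M$. Thus $\bv=\lambda^{-1}\bF^\top(\bg-\bF\bw)$ belongs to
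\[
\cF(S,M)=\cF_{S\cup M}+\R^M+\spn\{\bF^\top\bxi\},
\]
a space of dimension at most $\dim\cF_S+2c_nn+1$. The vector $\bv$ is within $c_n\sqrt n$ of some
$\bu\in\partial\|\bw\|_1$. This $\bu$ lies in $[-1,1]^n$ and agrees with $\bom$ on $S\setminus M$.
Overwriting both vectors by $\bom$ on $M$ shows that
\begin{equation}\label{eq:near}
\dist\big(\cF(S,M),\Phi(\bom|_S)\big)\le c_n\sqrt n .
\end{equation}

With probability at least $\frac12e^{-c_nn}$ over $S$, our event has conditional probability at
least $\frac12e^{-c_nn}$. There are only $e^{o(n)}$ choices of $M$. For each such $S$, therefore,
one fixed $M$ satisfies~\eqref{eq:near} for a fraction $e^{-o(n)}$ of the signs. So for some
$\gamma_n\to0$, the family of $\gamma_n$-good sets has probability at least $e^{-o(n)}$.

Let $h(S)$ be the Hamming distance from $S$ to this family. The bounded differences
inequality~\cite{mcdiarmid} gives $\Prob(h\le\E h-t)\le e^{-2t^2/n}$. Taking $t=\E h$ shows that
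$\E h=o(n)$. Markov's inequality and Lemma~\ref{lem:stable} now give~\eqref{eq:good}.

\medskip\noindent{\it Step 2: Peaks and their neighbors.}
Write
\[
S=S_1\cup U_1\cup U_2,\qquad S_2=S_1\cup U_1,
\]
where $S_1,U_1,U_2$ are independent random sets of rates $p_0,p_1,p_2$. We will choose constants
$0<p_2\le p_1\le\varepsilon/4$. The rate $p_0\ge\varepsilon/2$ is then determined by
$\prod_i(1-p_i)=1-\varepsilon$. By~\eqref{eq:good} and Lemma~\ref{lem:stable}, with probability
tending to one, $S_1$ is $7p_1$-good and $S_2$ is $5p_2$-good. We choose $K_1,p_1,K_2,p_2$ in that
order. All of them depend only on $\varepsilon$ and $\rho$.

Take $K_1^2=2400/(\varepsilon\rho)$. Choose $p_1$ so that Lemma~\ref{lem:structure}(c), with
$K=K_1$, applies to $7p_1$-good sets. The law of $S_1\cup\{j\}$ is the law of $S_1$ conditioned on
$j\in S_1$. Hence the expected number of $j\notin S_1$ with no $K_1$-peak in $S_1\cup\{j\}$ is at most
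\begin{equation}\label{eq:bad1}
p_0^{-1}\big(11/K_1^2+o(1)\big)n\le\rho n/100 .
\end{equation}
For every other $j\notin S_1$, choose such a peak $\phi_j$ and put
\[
D_j=\{l\ne j:|\phi_j(l)|>1/4\},\qquad |D_j|\le16K_1^2 .
\]
Discard the indices that belong to more than $160K_1^2/\rho$ of these sets. There are at most
$\rho n/10$ of them. Let $I_1$ be the set of remaining indices for which $\phi_j$ is defined.

Join $j,l\in I_1$ by an edge if $l\in D_j$ or $j\in D_l$. This graph has maximum degree at most
$\Delta=\lceil176K_1^2/\rho\rceil$, so it has a proper coloring $\chi:I_1\to\{0,\dots,\Delta\}$.
Define
\[
E_j=\{j\}\cup\{l\in I_1:l\text{ is adjacent to }j,\ \chi(l)<\chi(j)\}.
\]
Each $E_j$ has at most $\Delta+1$ elements, and each index lies in at most $\Delta+1$ of these
sets. All these choices depend only on $S_1$.

\medskip\noindent{\it Step 3: Peaks that are small on earlier neighbors.}
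For $j\in I_1$, put $T_j=S_2\cup E_j$. Given $S_1$, the law of $T_j$ is the law of $S_2$ conditioned
on $E_j\subseteq U_1$, an event of probability at least $p_1^{\Delta+1}$.

Choose $K_2\ge K_1$ with $K_2^2\ge1200\,p_1^{-\Delta-1}/\rho$. Then choose $p_2$ so that
Lemma~\ref{lem:structure}, with $K=K_2$ and $\beta=\rho/10$, applies to $5p_2$-good sets. The
expected number of $j\in I_1$ with no $K_2$-peak in $T_j$ is at most
\begin{equation}\label{eq:bad2}
p_1^{-\Delta-1}\big(11/K_2^2+o(1)\big)n\le\rho n/100 .
\end{equation}
Let $I$ be the set of $j\in I_1\setminus S_2$ that have such a peak, and choose one, $f_j$, for
each. By~\eqref{eq:bad1}, \eqref{eq:bad2}, Markov's inequality and Lemma~\ref{lem:structure}(a),
with probability at least $1/2$,
\begin{equation}\label{eq:sizes}
|I|\ge n-|S_2|-\rho n/5,\qquad \dim\cF_{S_2}\ge|S_2|-\rho n/10 .
\end{equation}
Fix $S_1$ and $U_1$ for which~\eqref{eq:sizes} holds.

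For $j\in I$, let $N_j=\{j\}\cup(D_j\setminus T_j)$. This set is disjoint from $S_2$ and has at most
$\Delta+1$ elements. We claim that
\begin{equation}\label{eq:margin}
f_j(j)\ge0.99,\qquad |f_j(l)|\le0.75\quad\text{for all } l\notin N_j .
\end{equation}
The first bound, and the second for $l\in T_j\setminus\{j\}$, follow from the definition of a peak.
Now let $l\notin T_j$ and $|f_j(l)|>0.75$. Then $l$ is $K_2$-dominated by $T_j$, with some vector
$\by$. Applying~\eqref{eq:dom} to $f_j$ gives $|y_j|>0.73$. Since
$\phi_j\in\cF_{S_1\cup\{j\}}\subseteq\cF_{T_j}$, we can also apply~\eqref{eq:dom} to $\phi_j$:
\[
|\phi_j(l)|\ge0.73\cdot0.99-0.27\cdot1.02-0.01>1/4 .
\]
Thus $l\in D_j\setminus T_j\subseteq N_j$, which proves~\eqref{eq:margin}.

\medskip\noindent{\it Step 4: Linear relations among the peaks.}
The functions $f_j$ and the space $\cF_{S_2}$ lie in the range of $\bF^\top\bF$, which has
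dimension at most $(1-\rho)n$. By~\eqref{eq:sizes}, the space
\[
\Big\{\bz\in\R^I:\sum_{l\in I}z_lf_l\in\cF_{S_2}\Big\}
\]
has dimension at least $\rho n/2$. Let $(Q_{il})$ be the orthogonal projector onto it. At least
$\rho n/4$ indices $i$ have $Q_{ii}\ge\rho/4$. Put
\[
\Lambda=100(\Delta+1)^2K_2,\qquad a=\rho\Lambda^{-\Delta}/4 .
\]
For each such $i$, choose $j\in I$ to maximize $|Q_{ij}|\Lambda^{\chi(j)}$. Then $|Q_{ij}|\ge a$.
Since $\sum_iQ_{ij}^2\le1$, each $j$ is chosen at most $a^{-2}$ times. The set $J$ of chosen indices
therefore has $|J|\ge\rho a^2n/4$.

Fix $j\in J$ and an index $i$ that chose it. Set $z_l=-Q_{il}/Q_{ij}$ for $l\in I\setminus\{j\}$. Then
\begin{equation}\label{eq:relation}
f_j-\sum_{l\in I\setminus\{j\}}z_lf_l\in\cF_{S_2},\qquad \sum_lz_l^2\le a^{-2},\qquad
|z_l|\le\Lambda^{-1}\ \text{ if }\chi(l)>\chi(j).
\end{equation}

Call $l\in I\setminus\{j\}$ {\it blocked} if $E_l$ meets $N_j$. There are at most $(\Delta+1)^2$
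blocked indices, and each has $\chi(l)>\chi(j)$. To see this, take $x\in E_l\cap N_j$. If $x=j$, the
inequality follows from the definition of $E_l$. Otherwise $x\in(I_1\cap D_j)\setminus E_j$, so $x$
is adjacent to $j$ and $\chi(l)\ge\chi(x)>\chi(j)$. Hence~\eqref{eq:relation} gives
\begin{equation}\label{eq:blocked}
\Big\|\sum_{l\text{ blocked}}z_lf_l\Big\|\le\frac{(\Delta+1)^2K_2}{\Lambda}=0.01 .
\end{equation}

\medskip\noindent{\it Step 5: Rebuilding a peak without its own column.}
We generate $U_2$ as follows. Give every index $\Delta+1$ independent coins, each showing heads with
probability $q$, where $(1-q)^{\Delta+1}=1-p_2$. An index belongs to $U_2$ if at least one of its
coins shows heads.

Assign to each $l\in I$ one coin from every element of $E_l$, using no coin twice. Let $X_l$ be the
indicator that all coins assigned to $l$ show heads. These indicators are independent, with means
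$q_l\ge q_*:=q^{\Delta+1}$. If $X_l=1$, then $T_l\subseteq S$, and so $f_l\in\cF_S$.

Take $\tau_0,c_0$ from Lemma~\ref{lem:ball} with $V=K_2^2/(a^2q_*)$, and put $\tau=\tau_0q_*/K_2$.
For our fixed $j$, call an unblocked $l\in I\setminus\{j\}$ {\it heavy} if $|z_l|>\tau$, and
{\it light} otherwise. At most $(a\tau)^{-2}$ indices are heavy. The sum
\[
Y=\sum_{l\text{ light}}z_l\Big(\frac{X_l}{q_l}-1\Big)f_l
\]
satisfies the hypotheses of Lemma~\ref{lem:ball}. Consider the events
\begin{enumerate}
\item[(i)] $U_2\cap N_j=\emptyset$;
\item[(ii)] $X_l=1$ for every heavy $l$;
\item[(iii)] $\|Y\|_\infty\le0.02$ and $\|Y\|^2\le2V/c_0$.
\end{enumerate}
They depend on disjoint sets of coins. By Lemma~\ref{lem:ball} and Markov's inequality, they occur
together with probability at least
\[
c_1=(1-p_2)^{\Delta+1}\cdot q_*^{\,1/(a\tau)^2}\cdot\frac{c_0}{2}>0 .
\]

Suppose that they occur, and define
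\[
f=f_j-\sum_{l\text{ blocked}}z_lf_l+Y .
\]
By~\eqref{eq:relation}, $f$ differs by an element of $\cF_{S_2}$ from
\[
\sum_{l\text{ heavy}}z_lf_l+\sum_{l\text{ light}}\frac{z_lX_l}{q_l}f_l .
\]
So (ii) gives $f\in\cF_S$. By~\eqref{eq:blocked} and (iii),
\[
\|f-f_j\|_\infty\le0.03,\qquad \|f\|\le K_3:=K_2+1+\sqrt{2V/c_0}.
\]
By (i), $S$ is disjoint from $N_j$. Thus~\eqref{eq:margin} gives
\[
f(j)\ge0.96,\qquad \max_{l\in S}|f(l)|\le0.78 .
\]
If $j$ were $K_3$-dominated by $S$, then~\eqref{eq:dom} would give $f(j)\le0.79$. Hence it is not.

Summing over $j\in J$, and recalling that~\eqref{eq:sizes} has probability at least $1/2$, we obtain
\[
\E\,\#\{j:j\text{ is not }K_3\text{-dominated by }S\}\ge\frac{c_1\rho a^2}{8}\,n .
\]
The constants $c_1$, $a$ and $K_3$ do not depend on $n$. But~\eqref{eq:good} and
Lemma~\ref{lem:structure}(b) show that the left side is $o(n)$. This contradiction proves the
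theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:converse}}
With $\lambda=\kappa/2$, the optimal $\bw$ is obtained by soft thresholding $\bx$ at $1/2$. It
suffices to show that $|x_j-\omega_j|<1/2$ for all but $o(n)$ indices.

Eliminating $\bw$ shows that $\bx$ minimizes
\[
\frac1{2\kappa}\|\bA\bx-\bb\|^2+\sum_jH(x_j),\qquad
H(t)=\begin{cases}t^2/2,&|t|\le1/2,\\ |t|/2-1/8,&|t|>1/2.\end{cases}
\]
Comparison with $\bom$ gives $\sum_jH(x_j)\le\sum_jH(\omega_j)+o(n)$ and
$\|\bA(\bx-\bom)\|^2=O(\kappa n)$. Let $\bz$ be the projection of $\bx-\bom$ onto $\ker\bA$. Since
$\kappa=o(\sigma^2)$, we have $\|\bx-\bom-\bz\|=o(\sqrt n)$.

Fix $\theta\in(0,1/8)$. Form $\tilde\bz$ by clipping the entries of $\bz$ to $[-1,1]$ and then
rounding down to multiples of $\theta$. Clipping does not increase $H(\omega_j+z_j)$, and $H$ is
$\frac12$-Lipschitz. Hence, for large $n$,
\begin{equation}\label{eq:huber}
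\sum_j\big[H(\omega_j+\tilde z_j)-H(\omega_j)\big]\le\theta n .
\end{equation}

The vector $\tilde\bz$ is determined by the position of $\bz$ relative to $O(n/\theta)$ affine
hyperplanes in the space $\ker\bA$, which has dimension $o(n)$. It therefore belongs to a fixed set
of $e^{o(n)}$ vectors. For each fixed $t$, convexity and symmetry give
\[
\E\big[H(\omega_j+t)-H(\omega_j)\big]\ge(1-\varepsilon)H(t).
\]
Apply Hoeffding's inequality and a union bound over the possible vectors $\tilde\bz$. With
probability tending to one, the left side of~\eqref{eq:huber} is at least
$(1-\varepsilon)\sum_jH(\tilde z_j)-\theta n$ for all of them. Thus
$\sum_jH(\tilde z_j)\le2\theta n/(1-\varepsilon)$, and only $O(\theta n)$ indices have
$|z_j|\ge1/4$. Since $\|\bx-\bom-\bz\|=o(\sqrt n)$ and $\theta$ is arbitrary, the theorem
follows. \qed

\end{document}
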